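# Size Regularized Cut for Symmetric Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that prior knowledge of cluster sizes can be enforced exactly for every symmetric submodular measure of inter-cluster similarity, with an approximation ratio that is optimal up to logarithmic factors. Given a value oracle on $N$ points, a randomized polynomial-time algorithm finds a cluster of any prescribed size whose cost is within $O(\sqrt N\log^{3.5}N)$ of the optimum. Earlier algorithms either violate the size constraint or lose a factor of order $N$, and a loss of $\Omega(\sqrt{N/\log N})$ is known to be unavoidable. The algorithm also handles arbitrary size regularizers and any fixed number of clusters. The same construction gives a structural theorem: every symmetric submodular function is, within a factor $O(\sqrt N\log^4N)$, the square root of the cut function of a graph that can be computed in polynomial time.

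## 1 Introduction

Many clustering methods divide a data set so as to minimize a measure of similarity between the two sides. The cut size of an affinity graph is the most familiar measure. Others include hypergraph cuts, the mutual information between two groups of variables, matroid connectivity, and the rank of the adjacency block between the sides. All of these are symmetric and submodular. Any such function can be minimized over nontrivial partitions in polynomial time [18], which yields a general clustering method [16].

An unconstrained minimum often splits off only a few outliers. For graphs, Chen, Zhang, and Ji [5] addressed this with the size regularized cut (SRcut), which adds a penalty on the cluster sizes to the cut size. They showed that the penalty controls the balance of the optimal partition and that the problem contains graph bisection. Their spectral algorithm has no approximation ratio and need not reach the requested size. Räcke's tree decompositions [19] later gave an $O(\log N)$-approximation for any prescribed size. That construction uses the edges of the graph, so it does not apply to a similarity measure that can only be evaluated.

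Much less is known for general symmetric submodular costs. Svitkina and Fleischer [23] find a partition of cost $O(\sqrt{N/\log N})$ times that of the best bisection, but its smaller side may contain only $N/3$ points. They also proved that polynomially many queries cannot give a ratio $o(\sqrt{N/\log N})$. For exact sizes, the best ratio we know of is $N-1$, obtained from a Gomory–Hu tree (see [6]). Räcke, Schwartz, and Stotz [20] achieved $\tilde O(\sqrt N)$ for bisection of explicitly given hypergraphs. Exact algorithms exist when the size is only bounded from above [12], and when the function is integer valued and the optimum is a constant [17].

A related line of work replaces a submodular function by a simple explicit one on all sets at once. Goemans, Harvey, Iwata, and Mirrokni [11] compute an $O(\sqrt N\log N)$-approximation of any *monotone* submodular function by the square root of a linear function. For symmetric functions, Balcan, Harvey, and Iwata [1] deduce from John's theorem that a $\sqrt N$-approximation by the square root of a quadratic form exists. That form need not be a graph cut, and we know of no polynomial-time construction of it.

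In this paper we determine the approximability of both problems up to logarithmic factors. Let $f$ be any symmetric submodular function with $f(\emptyset)=0$. In randomized polynomial time we compute:

- an affinity matrix $\mathbf W$ such that, for every set $S$,
$$\sqrt{\mathrm{cut}_{\mathbf W}(S)}\le f(S)\le O(\sqrt N\log^4N)\sqrt{\mathrm{cut}_{\mathbf W}(S)}\qquad\text{(Theorem 5.4);}$$
- a set of exactly the prescribed size whose cost is within $O(\sqrt N\log^{3.5}N)$ of the best such set (Theorem 6.1).

The outer scheme is Räcke's [19]: respond to a metric on the points by a tree, and combine the trees by multiplicative weights. In a graph, the length of the tree is charged to the edges. Here there are no edges, and the main task is to produce a substitute. We show that a costly tree forces a costly separation between two sets of small total weight (Section 3). We then turn such a separation into a forest whose cut function is certified to lie below $f^2$ (Section 4).

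## 2 Size regularized submodular cut

Let $\mathcal V$ be a set of $N$ points. A function $f$ on its subsets is *symmetric submodular* if
$$f(S)=f(\mathcal V\setminus S),\qquad f(A\cap B)+f(A\cup B)\le f(A)+f(B).$$
We assume that $f(\emptyset)=0$ and that an oracle returns $f(S)$ for any $S$. Let $\boldsymbol\beta$ be a vector of nonnegative integer weights, and write $|S|_{\boldsymbol\beta}=\sum_{v\in S}\beta_v$. A *size prior* is any function $p:\{0,\dots,|\mathcal V|_{\boldsymbol\beta}\}\to[0,\infty]$. The cost to be minimized is
$$f(S)+p(|S|_{\boldsymbol\beta}).\tag{1}$$
If $f$ is a graph cut and $p(s)=\alpha(s-|\mathcal V|_{\boldsymbol\beta}/2)^2$, then (1) is SRcut plus a constant. If $p$ is zero at one size and infinite elsewhere, that size is prescribed exactly.

Symmetry and submodularity imply that $f\ge0$ and that
$$f(A\cup B),\ f(A\cap B),\ f(A\setminus B)\ \le\ f(A)+f(B),\tag{2}$$
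$$f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).\tag{3}$$
For disjoint sets $A$ and $B$, the *separation cost* is
$$\lambda(A,B)=\min\{f(X):A\subseteq X\subseteq\mathcal V\setminus B\}.$$
It is zero if $A$ or $B$ is empty. The minimizers are closed under intersection, and the smallest one can be found by submodular minimization in polynomial time [22].

Let $\mu(S)$ be the maximum of $\lambda(u,v)$ over $u\in S$ and $v\notin S$, or zero if there is no such pair. If $X_{uv}$ attains $\lambda(u,v)$, then $S=\bigcup_{u\in S}\bigcap_{v\notin S}X_{uv}$. Hence (2) gives
$$\mu(S)\le f(S)\le N^2\mu(S).\tag{4}$$

A *graph* $\mathbf C$ assigns a weight $\mathbf C_e\ge0$ to each unordered pair $e$ of points. We write $\mathrm{cut}_{\mathbf C}(S)$ for the total weight of the pairs separated by $S$. For a metric $d$, the *length* of $\mathbf C$ is $\langle d,\mathbf C\rangle=\sum_ed_e\mathbf C_e$.

**Definition 2.1 (Admissible Graph)** *A graph $\mathbf C$ is admissible if $\mathrm{cut}_{\mathbf C}(S)\le f(S)^2$ for every $S\subseteq\mathcal V$.*

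An average of admissible graphs is admissible. The proofs use $N$ only as an upper bound on the number of points, so we may assume that it exceeds any fixed absolute constant.

## 3 Random unions

Let $\mathcal P$ be a partition of $\mathcal V$. Let $R$ be the random union that contains each part independently with probability $q$. Define
$$G_{\mathcal P}(q)=\mathbb E f(R),\qquad m_P(q)=\mathbb E\,[f(R\cup P)-f(R\setminus P)]\quad(P\in\mathcal P).$$
These averages control every union of parts. The proof uses standard properties of the multilinear extension [2]. The case $q=1/2$ is due to Feige, Mirrokni, and Vondrák [8].

**Lemma 3.1 (Linear Majorant)** *Let $0<q\le1/2$. Then $m_P(q)\ge0$, $m_P(1/2)=0$, and $q\sum_Pm_P(q)\le G_{\mathcal P}(q)$. Every union $A$ of parts satisfies*
$$f(A)\le2G_{\mathcal P}(q)+\sum_{P\subseteq A}m_P(q).$$

**Proof:** For $\mathbf z\in[0,1]^{\mathcal P}$, let $\Phi(\mathbf z)$ be the expected value of $f$ when each part $P$ is included independently with probability $z_P$. Let $\mathbf e$ be the all-ones vector. Then $G_{\mathcal P}(q)=\Phi(q\mathbf e)$ and $m_P(q)=\partial_P\Phi(q\mathbf e)$.

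By submodularity, each partial derivative of $\Phi$ is nonincreasing in every coordinate. In particular, $\Phi$ is concave along nonnegative directions. By symmetry, $\Phi(\mathbf z)=\Phi(\mathbf e-\mathbf z)$, so the gradient vanishes at $\mathbf e/2$. It is therefore nonnegative on $[0,1/2]^{\mathcal P}$.

Concavity and $\Phi(0)=0$ give $qG'_{\mathcal P}(q)\le G_{\mathcal P}(q)$, which is the third claim. Finally, let $\mathbf a$ indicate the parts of $A$. Using concavity, monotonicity on $[0,1/2]^{\mathcal P}$, and concavity again,
$$f(A)=\Phi(\mathbf a)\le2\Phi(\mathbf a/2)\le2\Phi\big(q\mathbf e+(\tfrac12-q)\mathbf a\big)\le2G_{\mathcal P}(q)+\sum_{P\subseteq A}m_P(q).\qquad\square$$

Repeated use of (2) bounds the cost of a Boolean combination by the length of a formula for it, which may be exponential. Razborov's argument for submodular complexity measures [21] shows that each generating set needs to be paid for only a constant number of times.

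**Lemma 3.2 (Boolean Combinations)** *If $A$ is a Boolean combination of $X_1,\dots,X_s$, then $f(A)\le2\sum_if(X_i)$.*

**Proof:** Let $\mathcal P'$ be obtained from $\mathcal P$ by splitting every part along a set $X$, and put $\bar X=\mathcal V\setminus X$. Let $R,R'$ be independent random unions of $\mathcal P$ with $q=1/2$. A random union of $\mathcal P'$ is distributed as
$$Y=(R\cap X)\cup(R'\cap\bar X)=(R\cup\bar X)\cap(R'\cup X).$$
Apply (2) to both expressions, add, and take expectations. Since $R$ and $R'$ have the same distribution,
$$\begin{aligned}2G_{\mathcal P'}(\tfrac12)&\le\mathbb E[f(R\cap X)+f(R\cup X)]+\mathbb E[f(R\cap\bar X)+f(R\cup\bar X)]\\&\le2G_{\mathcal P}(\tfrac12)+2f(X).\end{aligned}$$
Start from $\{\mathcal V\}$ and split along $X_1,\dots,X_s$ in turn. The resulting partition $\mathcal Q$ has $G_{\mathcal Q}(1/2)\le\sum_if(X_i)$, and $A$ is a union of its parts. Lemma 3.1 with $q=1/2$ finishes the proof. $\square$

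The value $G_{\mathcal P}(q)$ is the cost of separating a sparse random set from its whole complement. The next lemma replaces the complement by a set that is equally sparse. It uses the disjointness of isolating cuts, known for graphs [13] and for symmetric submodular functions [4, 15].

**Lemma 3.3 (Sparse Separations)** *Let $q=2^{-h}$ for an integer $h\ge1$. In time polynomial in $N$ and $h$, one can sample disjoint sets $A,B$ such that $A$ is a union of parts of $\mathcal P$,*
$$G_{\mathcal P}(q)\le h\,\mathbb E\lambda(A,B),\qquad\text{and}\qquad\Pr[v\in A\cup B]\le2q\quad\text{for every }v.$$

**Proof:** Give the parts independent uniform labels in $\{1,\dots,2^h\}$, and let $A_\ell$ be the union of the parts labeled $\ell$. Put $A=A_1$, so that $\mathbb Ef(A)=G_{\mathcal P}(q)$. For $0\le i\le h$, let $T_i=A_1\cup\dots\cup A_{2^i}$. For $\ell\le2^i$, let $R_{i,\ell}$ be the smallest minimizer for $\lambda(A_\ell,T_i\setminus A_\ell)$.

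For fixed $i$, the sets $R_{i,\ell}$ are pairwise disjoint. Indeed, for $\ell\ne\ell'$, the set $R_{i,\ell}\setminus R_{i,\ell'}$ is feasible for $\ell$, and $R_{i,\ell'}\setminus R_{i,\ell}$ is feasible for $\ell'$. By (3) both are minimizers, so minimality forces $R_{i,\ell}\cap R_{i,\ell'}=\emptyset$.

Write $R_i=R_{i,1}$. Then $f(R_0)=0$ and $R_h=A$. For $i<h$ define
$$B_i=R_i\cap(T_{i+1}\setminus T_i).$$
If $X$ attains $\lambda(A,B_i)$, then $R_i\cap X$ contains $A$ and avoids $T_{i+1}\setminus A$. Thus $f(R_{i+1})\le f(R_i)+\lambda(A,B_i)$ by (2), and
$$f(A)\le\sum_{i=0}^{h-1}\lambda(A,B_i).$$

Now fix $v$ and $i<h$. Permuting the labels $1,\dots,2^i$ preserves the distribution and leaves $T_i$ and $T_{i+1}$ unchanged. So the $2^i$ events
$$v\in R_{i,\ell}\cap(T_{i+1}\setminus T_i),\qquad\ell=1,\dots,2^i,$$
have equal probability. They are disjoint, and their union has probability at most $\Pr[v\in T_{i+1}\setminus T_i]=2^iq$. Hence $\Pr[v\in B_i]\le q$.

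Output $(A,B_i)$ for a uniform $i\in\{0,\dots,h-1\}$. Only the one minimizer $R_i$ has to be computed. $\square$

## 4 Separations and admissible graphs

Admissibility is a condition on exponentially many sets. The following test either certifies it or finds a cheap cut. It is a deterministic relative of the random-sign test of Svitkina and Fleischer [23].

**Lemma 4.1 (Sign Test)** *Let $\mathcal E$ be a nonempty set of pairs with numbers $x_e\ge0$. In polynomial time one can either certify that the graph with weights $x_e^2$ on $\mathcal E$ is admissible, or find a set $X$ with*
$$f(X)<\sum_{e\in\mathcal E\text{ separated by }X}x_e.$$

**Proof:** Orient each pair $e=(u,v)$ and put $b_e(S)=\mathbf 1_S(u)-\mathbf 1_S(v)$. Take a $\pm1$ matrix $(\sigma_{ie})$ with at most $2|\mathcal E|$ rows and with orthogonal columns indexed by $\mathcal E$. Columns of a Sylvester–Hadamard matrix will do. For each row $i$, minimize the submodular function
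$$f(X)-\sum_e\sigma_{ie}x_eb_e(X).$$
A negative value gives the required $X$. Otherwise, considering both $S$ and its complement, we have $|\sum_e\sigma_{ie}x_eb_e(S)|\le f(S)$ for all $i$ and $S$. Square this inequality and average over $i$. By orthogonality, $\sum_ex_e^2b_e(S)^2\le f(S)^2$. $\square$

Put $r=\lceil2\log_2N\rceil$. For point weights $\omega$, write $\omega(U)=\sum_{v\in U}\omega(v)$.

**Theorem 4.2 (From a Separation to an Admissible Forest)** *Let $d$ be a metric, and let $A,B$ be disjoint sets with $\lambda(A,B)>0$. Suppose that $1/d(u,v)\le\min\{\omega(u),\omega(v)\}$ for all $u\in A$ and $v\in B$. In polynomial time one can find an admissible forest $\mathbf C$ with*
$$\langle d,\mathbf C\rangle\ge\tau:=\frac{\lambda(A,B)^2}{25r^2\,\omega(A\cup B)}.$$

**Proof:** We maintain a family $\mathcal X$ of sets, initially empty. Its *cells* are the maximal sets of points that no member of $\mathcal X$ separates. We perform $r$ rounds.

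At the start of a round, consider each cell $Q$ that meets both $A$ and $B$. Choose a coupling of the uniform distributions on $A\cap Q$ and $B\cap Q$ whose support is a forest. Any vertex of the transportation polytope is such a coupling. Let $\mathcal E$ be the union of these supports, and put $s(\mathcal E)=\sum_{e\in\mathcal E}1/d_e$. Rooting the forest and charging each edge to its child shows that $s(\mathcal E)\le\omega(A\cup B)$.

While $\mathcal E$ is nonempty, apply Lemma 4.1 with
$$x_e=\frac1{d_e}\sqrt{\frac{\tau}{s(\mathcal E)}}.$$
These numbers satisfy $\sum_ed_ex_e^2=\tau$, so we are done if the test certifies admissibility. Otherwise, add the returned set $X$ to $\mathcal X$ and delete from $\mathcal E$ the pairs that it separates. At least one pair is deleted, because $f(X)\ge0$. If $s(\mathcal E)$ falls from $s$ to $s'$, then
$$f(X)<\sqrt\tau\,\frac{s-s'}{\sqrt s}\le2\sqrt\tau\,(\sqrt s-\sqrt{s'}).$$
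The sets added during a complete round therefore cost at most $2\sqrt{\tau\,\omega(A\cup B)}$ in total.

A complete round at least halves the number of pairs in $A\times B$ that share a cell. To see this, suppose that it splits $Q$ into cells $Q_i$. Let $a_i$ and $b_i$ be the fractions of $A\cap Q$ and $B\cap Q$ that lie in $Q_i$. The two points of a coupled pair never both lie in $Q_i$, so $a_i+b_i\le1$. The fraction of the pairs in $Q$ that still share a cell is
$$\sum_ia_ib_i\le\frac14\sum_i(a_i+b_i)^2\le\frac14\sum_i(a_i+b_i)=\frac12.$$

Suppose that all $r$ rounds are completed without a certificate. Then no cell meets both $A$ and $B$, so the union of the cells meeting $A$ separates $A$ from $B$. By Lemma 3.2,
$$\lambda(A,B)\le4r\sqrt{\tau\,\omega(A\cup B)}=\tfrac45\lambda(A,B),$$
a contradiction. $\square$

## 5 Submodular cuts, trees, and graphs

Put $\eta=N^{-12}$ and $\Delta_j=2^{1-j}$. Let $J$ be the least integer with $\Delta_J<\eta$, and define
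$$H=\lceil\log_2(2N^{20})\rceil,\qquad\Gamma=4N\big(8J+48\ln N\ln(1/\eta)\big),\qquad\kappa^2=3200\,r^2H^2J\,\Gamma.$$
Thus $\kappa=O(\sqrt N\log^{3.5}N)$, and we may assume that $\kappa\le N$. In the next two lemmas, $d$ is a metric with $\eta\le d(u,v)\le2$ for $u\ne v$. *With high probability* means with probability $1-N^{O(1)}e^{-N}$.

We use the random partitions of [3, 7], in the form proved by Mendel and Naor [14]. Let $\mathrm{Ball}(v,y)$ be the closed ball of radius $y$ about $v$. For any $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$ such that, for every $v$ and $0<y\le\Delta/8$,
$$\Pr[\mathrm{Ball}(v,y)\text{ is split}]\le\frac{16y}{\Delta}\ln\frac{|\mathrm{Ball}(v,\Delta)|}{|\mathrm{Ball}(v,\Delta/8)|}.\tag{5}$$

**Lemma 5.1 (Hierarchy)** *With high probability, one can find in polynomial time successively finer partitions $\mathcal P_0=\{\mathcal V\},\mathcal P_1,\dots,\mathcal P_J$, where the parts of $\mathcal P_j$ have diameter at most $\Delta_j$, such that*
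$$\sum_{j=1}^J\Delta_j\,\omega_j(\mathcal V)\le\Gamma.$$
*Here $\omega_j(v)$ is the reciprocal of the distance from $v$ to the nearest point outside its part of $\mathcal P_j$, or zero if there is no such point.*

**Proof:** Sample a partition $\mathcal Q_i$ satisfying (5) at each scale $\Delta_i$, $1\le i\le J$, and define $\omega_i'$ from $\mathcal Q_i$ in the same way. Since $\omega_i'\le1/\eta$, integrating the tail bound (5) gives
$$\Delta_i\,\mathbb E\omega_i'(v)\le8+16\ln(1/\eta)\ln\frac{|\mathrm{Ball}(v,\Delta_i)|}{|\mathrm{Ball}(v,\Delta_{i+3})|}.$$
The last logarithms telescope and sum to at most $3\ln N$.

Let $\mathcal P_j$ be the common refinement of $\mathcal Q_1,\dots,\mathcal Q_j$. Then $\omega_j\le\sum_{i\le j}\omega_i'$, so $\sum_j\Delta_j\omega_j(\mathcal V)\le2\sum_i\Delta_i\omega_i'(\mathcal V)$. The expectation of the right side is at most $\Gamma/2$. A trial thus succeeds with probability at least $1/2$, and we make $2N$ trials. $\square$

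The next lemma is the central step. It produces a tree that bounds $f$ from above and charges the length of that tree to an admissible graph.

**Lemma 5.2 (One Metric)** *Suppose that $f\le N^3$. In polynomial time one can compute a weighted spanning tree $\mathbf D$ and an admissible graph $\mathbf C$ such that, with high probability, the weights of $\mathbf D$ are at most $2N^3$ and*
$$f(S)\le1+\mathrm{cut}_{\mathbf D}(S)\quad\text{for all }S,\tag{6}$$
$$\langle d,\mathbf D\rangle\le\kappa^2\langle d,\mathbf C\rangle+N^2\eta.\tag{7}$$

**Proof:** Take the hierarchy of Lemma 5.1 and write $G_j=G_{\mathcal P_j}$. The parts of $\mathcal P_J$ are single points.

*The admissible graph.* For every $1\le j\le J$ and $1\le h\le H$, draw $N/\eta$ pairs $(A,B)$ from Lemma 3.3, using $\mathcal P_j$ and $q=2^{-h}$. The *score* of a pair is $\lambda(A,B)^2/\omega_j(A\cup B)$, or zero if $\lambda(A,B)=0$. Let $\rho$ be the maximum of $\eta$ and all the observed scores.

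Points $u\in A$ and $v\in B$ lie in different parts of $\mathcal P_j$, so $\omega_j$ satisfies the hypothesis of Theorem 4.2. A pair with positive score has $\omega_j(A\cup B)\ge1$, and hence $\rho\le N^6$. If $\rho>\eta$, apply Theorem 4.2 to a pair of score $\rho$ to obtain
$$\langle d,\mathbf C\rangle\ge\rho/(25r^2).\tag{8}$$
If $\rho=\eta$, put $\mathbf C=0$.

*The cost of random unions.* Fix $j$ and $h$. Except with probability $e^{-N}$, the samples reach the upper $\eta$-quantile of the score distribution. A fresh pair then has score greater than $\rho$ with probability at most $\eta$. Lemma 3.3 and Jensen's inequality give
$$G_j(q)\le H\Big(\sqrt{2\rho q\,\omega_j(\mathcal V)}+\eta N^3\Big)\qquad\text{for }q\in\{2^{-1},\dots,2^{-H}\}.\tag{9}$$

Put $\theta=1/(256H^2J\Gamma\rho)$. Then $\theta\ge N^{-8}$, so $\theta\Delta_j\ge2^{-H}$ for every $j\le J$. Let $q_j$ be the smallest member of $\{2^{-1},\dots,2^{-H}\}$ that is at least $\min\{\theta\Delta_j,1/2\}$. It satisfies $q_j\le2\theta\Delta_j$. By (9) and the Cauchy–Schwarz inequality,
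$$\sum_{j=1}^JG_j(q_j)\le2H\sqrt{\rho\theta J\Gamma}+JH\eta N^3=\tfrac18+JH\eta N^3\le\tfrac14.\tag{10}$$

*The tree.* Fix an order of the points and represent each part by its first point. For $j\ge1$ and $P\in\mathcal P_j$, join the representative of $P$ to the representative of its parent in $\mathcal P_{j-1}$, unless they coincide. These edges form a spanning tree $\mathbf D$. Give the edge of $P$ a weight in $[m_P(q_j),m_P(q_j)+\eta]$, where $m_P$ refers to $\mathcal P_j$. Since $f\le N^3$, polynomially many samples provide such weights with high probability.

To prove (6), let $S_j$ be the union of the parts of $\mathcal P_j$ whose representatives belong to $S$. Then $f(S_0)=0$ and $S_J=S$. Both $S_j\setminus S_{j-1}$ and $S_{j-1}\setminus S_j$ are unions of parts of $\mathcal P_j$. By (2) and Lemma 3.1,
$$f(S_j)\le f(S_{j-1})+4G_j(q_j)+\sum_{P\in\mathcal P_j,\ P\subseteq S_j\triangle S_{j-1}}m_P(q_j).$$
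The parts in this sum are exactly those whose tree edges are separated by $S$. Summing over $j$ and using (10) proves (6).

To prove (7), note that an edge at level $j$ has length at most $2\Delta_j$. If $q_j=1/2$, then every $m_P(q_j)$ at that level is zero. Otherwise $q_j\ge\theta\Delta_j$, and Lemma 3.1 gives $\sum_Pm_P(q_j)\le G_j(q_j)/(\theta\Delta_j)$. Therefore
$$\langle d,\mathbf D\rangle\le\frac2\theta\sum_jG_j(q_j)+2N\eta\le\frac1{2\theta}+2N\eta=\frac{\kappa^2\rho}{25r^2}+2N\eta.$$
This gives (7), by (8) if $\rho>\eta$ and directly if $\rho=\eta$. $\square$

We now remove the metric and the bound on $f$. For a scale $F\ge0$, call $u$ and $v$ equivalent if $u=v$ or $\lambda(u,v)>NF$. This relation is transitive, because a set that separates $u$ from $w$ separates $v$ from one of them. Call a set *$F$-compatible* if it is a union of equivalence classes. Every set with $f(S)\le NF$ is $F$-compatible. By (4), every $F$-compatible set has $f(S)\le N^3F$.

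**Theorem 5.3 (Tree Approximation)** *Given $F>0$, one can compute in polynomial time weighted trees $\mathbf D_1,\dots,\mathbf D_M$ and a graph $\mathbf C$ on the equivalence classes such that, with high probability, every $F$-compatible set $S$ satisfies*
$$f(S)\le F+\mathrm{cut}_{\mathbf D_t}(S)\qquad\text{for every }t,\tag{11}$$
$$\frac1M\sum_{t=1}^M\mathrm{cut}_{\mathbf D_t}(S)\le F+\frac{\kappa^2}{F}\mathrm{cut}_{\mathbf C}(S),\qquad\mathrm{cut}_{\mathbf C}(S)\le f(S)^2.\tag{12}$$

**Proof:** Contract the classes and divide $f$ by $F$. The new function is symmetric, submodular, and at most $N^3$. It suffices to prove (11) and (12) for it with $F=1$, and then to multiply the tree weights by $F$ and the weights of $\mathbf C$ by $F^2$. The case of a single class is trivial.

We run the exponential weights algorithm [10] with one expert for each pair of points. In round $t$ it chooses a probability vector $\boldsymbol\ell^t$ on the pairs and then receives a gain vector $\mathbf g^t$. If all gains lie in $[-\Lambda,\Lambda]$, it guarantees
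$$\max_e\frac1M\sum_tg^t_e\le\frac1M\sum_t\sum_e\ell^t_eg^t_e+O\Big(\Lambda\sqrt{(\log N)/M}\Big).\tag{13}$$

In round $t$, let $d$ be the shortest-path metric of the complete graph with edge lengths $\ell^t_e+\eta$. Lemma 5.2 gives $\mathbf D_t$ and $\mathbf C_t$. Route the weight of each tree edge along a shortest path, and let $\mathbf L_t$ be the resulting graph of loads. Then $\mathrm{cut}_{\mathbf D_t}\le\mathrm{cut}_{\mathbf L_t}$. Use the gain vector $\mathbf g^t=\mathbf L_t-\kappa^2\mathbf C_t$.

Admissibility on single points bounds each weight of $\mathbf C_t$ by $N^6$ and their sum by $N^7$. Each load is at most $2N^4$. So we may take $\Lambda=N^8$. Moreover, (7) gives
$$\sum_e\ell^t_e(\mathbf L_t)_e\le\langle d,\mathbf D_t\rangle\le\kappa^2\sum_e\ell^t_e(\mathbf C_t)_e+\kappa^2\eta N^7+N^2\eta.$$
Hence $\sum_e\ell^t_eg^t_e\le N^{-2}$.

Take $M=N^{21}$, and let $\mathbf C$ be the average of the $\mathbf C_t$, which is admissible. By (13), the average load on each pair $e$ is at most $\kappa^2\mathbf C_e+2N^{-2}$. Summing over the pairs separated by $S$ proves (12). Inequality (11) is (6). $\square$

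Only polynomially many scales matter. Let $\mathcal F$ consist of the powers of two that lie within a factor $N^5$ of some positive value $\lambda(u,v)$. Then $|\mathcal F|=O(N^2\log N)$, and (4) shows that every positive scale chosen below belongs to $\mathcal F$.

**Theorem 5.4 (Graph Approximation)** *For every symmetric submodular $f$ with $f(\emptyset)=0$, one can compute in polynomial time a graph $\mathbf W$ on $\mathcal V$ such that, with high probability,*
$$\sqrt{\mathrm{cut}_{\mathbf W}(S)}\le f(S)\le O(\sqrt N\log^4N)\sqrt{\mathrm{cut}_{\mathbf W}(S)}\qquad\text{for all }S\subseteq\mathcal V.$$

**Proof:** For each $F\in\mathcal F$, place the graph $\mathbf C$ of Theorem 5.3 on one representative of each class. Lower every weight above $F^2$ to $F^2$, and delete every weight below $F^2/(\kappa N)^2$. Call the result $\mathbf W_F$.

Fix $S$. For every $F$ we have
$$\mathrm{cut}_{\mathbf W_F}(S)\le\min\{N^2F^2,\ f(S)^2\}.$$
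The first bound follows from the truncation. The second follows from (12) if $S$ is $F$-compatible, and otherwise from the first bound and $f(S)>NF$. Because light edges were deleted, the second bound also shows that the cut is zero when $F>\kappa Nf(S)$.

The scales $F\le f(S)/N$ contribute at most $\frac43f(S)^2$ in total. At most $1+\log_2(\kappa N^2)$ other scales contribute. Therefore
$$\mathbf W=\frac1Z\sum_{F\in\mathcal F}\mathbf W_F,\qquad Z=3+\log_2(\kappa N^2),$$
is admissible.

For the other inequality, let $f(S)>0$ and choose $F\in\mathcal F$ with $3F\le f(S)<6F$. Then $S$ is $F$-compatible, and (11) and (12) give $\mathrm{cut}_{\mathbf C}(S)\ge F^2/\kappa^2$. Truncation preserves this bound, and deleting the light edges loses at most $F^2/(2\kappa^2)$. Thus
$$\mathrm{cut}_{\mathbf W}(S)\ge\frac{f(S)^2}{72\kappa^2Z}.$$
Finally, $\kappa\sqrt Z=O(\sqrt N\log^4N)$. $\square$

Theorem 5.4 also transfers prior knowledge of other kinds. If graph cuts can be minimized within a factor $a$ over some family of allowed clusters, then every symmetric submodular cost can be minimized over that family within $O(\sqrt{aN}\log^4N)$.

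## 6 An approximation algorithm for size regularized submodular cut

For size priors it is better to use the trees directly. On a tree $\mathbf D$, the function $\mathrm{cut}_{\mathbf D}(S)+p(|S|_{\boldsymbol\beta})$ can be minimized exactly by dynamic programming. For each rooted subtree, the table stores the least cut for each side of the root and each total weight placed in $S$. The tables of the children are merged one at a time, and $p$ is added at the root. Algorithm 1 applies this to every tree at every scale.

**Algorithm 1: Size Regularized Submodular Cut**

```
1 compute λ(u,v) for all pairs, and the set of scales 𝓕
2 FOR each F in 𝓕 ∪ {0}
3    contract the classes at scale F, adding up their β-weights
4    IF F > 0, compute the trees of Theorem 5.3
5    ELSE take one tree with all weights zero
6    FOR each tree D
7       record a set S minimizing cut_D(S) + p(|S|_β)
8 output the recorded set with the least f(S) + p(|S|_β)
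```

**Theorem 6.1 (Approximation with an Arbitrary Size Prior)** *With high probability, the output $S$ of Algorithm 1 satisfies*
$$f(S)+p(|S|_{\boldsymbol\beta})\le6\kappa\,f(S^*)+p(|S^*|_{\boldsymbol\beta})\qquad\text{for every }S^*\subseteq\mathcal V,$$
*where $\kappa=O(\sqrt N\log^{3.5}N)$. In particular, symmetric submodular minimization over the sets of exactly a prescribed size, including bisection, has an $O(\sqrt N\log^{3.5}N)$-approximation.*

**Proof:** The $0$-compatible sets are exactly the sets with $f=0$. So if $f(S^*)=0$, the scale $F=0$ supplies a candidate at least as good as $S^*$.

Otherwise choose $F\in\mathcal F$ with $\kappa f(S^*)\le F<2\kappa f(S^*)$. The set $S^*$ is $F$-compatible. By (12), some tree $\mathbf D$ at this scale has
$$\mathrm{cut}_{\mathbf D}(S^*)\le F+\kappa^2f(S^*)^2/F\le2F.$$
Let $S'$ be the set recorded for this tree. By (11) and the optimality of $S'$ on the tree,
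$$f(S')+p(|S'|_{\boldsymbol\beta})\le F+\mathrm{cut}_{\mathbf D}(S^*)+p(|S^*|_{\boldsymbol\beta})\le3F+p(|S^*|_{\boldsymbol\beta}).$$
Since $3F\le6\kappa f(S^*)$, the theorem follows. $\square$

The approximation factor multiplies only the similarity term. The size penalty is not inflated.

The same trees handle several clusters. When every cluster is charged, the cluster cost need not be symmetric.

**Corollary 6.2 (Several Clusters)** *Let $g$ be any nonnegative submodular function, and let $n_1,\dots,n_k$ be positive integers with sum $N$, where $k\ge2$. In time $N^{O(k)}$ one can find, with high probability, a partition with $|\mathcal V_i|=n_i$ for which $\sum_ig(\mathcal V_i)$ is within a factor $O(k^2\sqrt N\log^{3.5}N)$ of the minimum over such partitions.*

**Proof:** Put $c=g(\emptyset)+g(\mathcal V)$ and $f(S)=g(S)+g(\mathcal V\setminus S)-c$. This function is symmetric and submodular, with $f(\emptyset)=0$. On each tree of Algorithm 1, minimize $\sum_i\mathrm{cut}_{\mathbf D}(\mathcal V_i)$ subject to the prescribed sizes, when they are feasible. The dynamic program now stores $k$ sizes and takes time $N^{O(k)}$. Return the candidate with the least $\sum_ig(\mathcal V_i)$.

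Let $(\mathcal V_i^*)$ be an optimal partition, and put $b=\sum_if(\mathcal V_i^*)$. If $b>0$, choose $F\in\mathcal F$ with $\kappa b\le F<2\kappa b$. All the $\mathcal V_i^*$ are $F$-compatible, and (12) gives a tree with $\sum_i\mathrm{cut}_{\mathbf D}(\mathcal V_i^*)\le(k+1)F$. By (11), the candidate for this tree satisfies
$$\sum_if(\mathcal V_i)\le(2k+1)F\le(4k+2)\kappa b.$$
If $b=0$, the scale $F=0$ gives the same conclusion.

A nonnegative submodular function is subadditive, so $f(\mathcal V_i^*)+c\le\sum_jg(\mathcal V_j^*)$ for each $i$. Hence
$$\sum_ig(\mathcal V_i)\le\sum_i\big(f(\mathcal V_i)+c\big)\le(4k+2)\kappa\,(b+kc)\le(4k+2)k\kappa\sum_jg(\mathcal V_j^*).\qquad\square$$

## 7 Time complexity

We count oracle calls and arithmetic operations. There are $O(N^2\log N)$ scales, each with $M=N^{21}$ rounds. A round draws polynomially many samples, each of which needs polynomially many evaluations or submodular minimizations. It also calls Theorem 4.2 at most once. That call makes at most $rN$ sign tests, each consisting of at most $2N$ minimizations. The common square root in a sign test may be rounded up by a factor of at most $1.1$, since the proof of Theorem 4.2 has slack $5/4$.

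The trees and the graph $\mathbf W$ are therefore computed in time $N^{O(1)}$. They do not depend on $\boldsymbol\beta$ or $p$, so one computation serves all size priors. The dynamic programs take time polynomial in $N$ and $|\mathcal V|_{\boldsymbol\beta}$. A union bound over the polynomially many random steps gives the stated success probability. The exponents are large, and we have not tried to reduce them.

## 8 Lower bounds

The exponent $1/2$ in Theorems 5.4 and 6.1 cannot be lowered. Let $N$ be even, let $R$ be a uniformly random set of $N/2$ points, and let $b=(1+\epsilon)N/4$ be an integer, with $0<\epsilon<1$. Svitkina and Fleischer [23] show that
$$f_0(S)=\min\{|S|,N/2\}-|S|/2,$$
$$f_R(S)=\min\{|S|,\ N/2,\ b+|S\cap R|,\ b+|S\setminus R|\}-|S|/2$$
are symmetric and submodular. They also show that if $\epsilon^2N/\ln N\to\infty$, then polynomially many queries find a set on which the two differ only with probability $o(1)$. Every bisection costs $N/4$ under $f_0$, whereas $f_R(R)=\epsilon N/4$. So neither theorem can hold with a factor $o(\sqrt{N/\log N})$, whatever computation is allowed between queries.

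The form of approximation in Theorem 5.4 requires a factor of order $\sqrt N$ even with unlimited queries. Let $f(S)=1$ for every $S\notin\{\emptyset,\mathcal V\}$, and suppose that $\mathbf W$ achieves a factor $K$. Every point has weighted degree at least $1/K^2$, so a random cut has expected weight at least $N/(4K^2)$. Admissibility then forces $K\ge\sqrt N/2$. The same calculation shows that approximating $f$ by a graph cut without the square root loses a factor of at least $N/4$.

Finally, symmetry cannot be dropped from Theorem 6.1. Directed cut functions are nonnegative and submodular, and it is NP-hard to decide whether a directed graph has a bisection of cost zero [9].

## 9 Conclusions

We gave an $\tilde O(\sqrt N)$-approximation for clustering with an arbitrary symmetric submodular similarity measure and an arbitrary prior on the cluster sizes. Up to logarithmic factors, meeting the sizes exactly is therefore no harder than finding a roughly balanced cut. We also showed that every such measure can be replaced, with an essentially optimal loss, by the square root of the cut size of one computable affinity graph.

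For prescribed sizes, a factor $O(\log^4N)$ remains between our upper bound and the known lower bound, and we have not closed it. It also remains open whether the construction can be made fast enough for practical use.
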